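# Budgeted Coverage with Overlapping Costs: Sublinear Guarantees for One Stage and for Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Curtis, Pemmaraju and Polgreen introduced *Budgeted Maximization with Overlapping Costs* (BMOC) to select "bellwether" members of an infectious disease mailing list. They asked whether BMOC has an $O(n^\alpha)$-approximation for some $\alpha<1$. Known conditional hardness results rule this out if the budget must be met exactly. We study which sublinear guarantees are possible, with unit weights, when the budget may be exceeded. For BMOC with $n$ users and fixed $0<b\le 1/3$, we show that exceeding the budget by a factor $\tilde O(n^b)$ yields an $\tilde O(n^{1-2\sqrt b+2b})$-approximation of the reward.

Our main result concerns $d$ stages of BMOC, each supplying what the next one needs. For fixed $d$ and instances of size $N$, we obtain the optimal reward in polynomial time while exceeding the budget by a factor $N^{1-\delta}$, where $\delta=2^{-O(\sqrt d\log d)}$. Assuming the hypergraph Dense versus Random conjecture for polynomial-size circuits, we prove that every such algorithm has $\delta\le 2^{-\Omega(\sqrt d)}$. Both bounds carry over to Minimum Monotone Satisfying Assignment on circuits of depth $t$, where the best previous algorithm had $\delta=\Theta(2^{-t/2})$. Under the conjecture, the best achievable $\delta$ therefore satisfies $\log(1/\delta)=\tilde\Theta(\sqrt t)$.

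## 1 Introduction

The Emerging Infections Network is a mailing list on which physicians discuss unusual cases. An official who cannot read all of it may track a few members and follow the threads in which they post. Curtis, Pemmaraju and Polgreen [7] modeled the choice of these members as follows. The *reward* of a set of users is the number of important threads they participate in, and its *cost* is the number of unimportant ones. BMOC asks for the largest reward at cost at most $B$.

With additive costs this is budgeted maximum coverage, which has a $(1-1/e)$-approximation [10]. In BMOC a thread is paid for once, however many tracked users share it. Curtis et al. showed that this overlap defeats the greedy algorithm and captures the densest $k$-subgraph problem. They left open whether any ratio $O(n^\alpha)$ with $\alpha<1$ is attainable, and whether BMOC can be shown to be strictly harder than its additive counterpart.

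Their question has a natural continuation. What one level of monitoring produces is often what another level needs. A regional digest can be compiled once certain feeds are available, and a national report once certain digests are. Stacking $d$ copies of BMOC in this way gives a problem that we call $d$-BMOC. Costs now overlap at every stage, and we ask how quickly sublinear approximation deteriorates as $d$ grows.

The full-coverage versions of these problems have been studied under other names. For one stage it is Red-Blue Set Cover [3]. For $d$ stages it is Minimum Monotone Satisfying Assignment on circuits of depth $t=2d+1$, written $\mathrm{MMSA}_t$ [1, 8]; see [9] for recent work on its parameterized version.

Chlamtáč, Makarychev and Vakilian [6] gave an $\tilde O(n^{1/3})$-approximation for Red-Blue Set Cover with $n$ sets, and for its partial version. They also gave the first sublinear algorithm for $\mathrm{MMSA}_t$ with $t\ge4$. Its ratio is $\tilde O(N^{1-\delta})$ with $\delta=\frac13 2^{3-\lceil t/2\rceil}$, so each stage halves $\delta$. In the other direction, they sketched a Sherali–Adams integrality gap of $N^{1-O((\log t)/t)}$. For circuits of unbounded depth, Charikar, Naamad and Wirth [4] proved $N^{1/3-\varepsilon}$-hardness under a variant of the Dense versus Random conjecture. These results leave room for both polynomial and exponential decay of $\delta$.

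### 1.1 Results

We show that, under a form of that conjecture, the decay is neither polynomial nor exponential. All weights in this paper are 1.

**Main Theorem.** *Fix $d$, and let $N$ be the total number of users and threads.*

1. *Let $h=\max\{2,\lceil\sqrt d\,\rceil\}$ and $\delta=\frac16(40h^2)^{-h}$. A deterministic polynomial-time algorithm for $d$-BMOC obtains reward at least $OPT$ at cost at most $N^{1-\delta}B$.*
2. *Let $d\ge144$ and $\delta'=6(6/7)^{\lfloor\sqrt d\rfloor}$. Assume the non-uniform Dense versus Random hypothesis (Hypothesis 5.1). Then no polynomial-time algorithm obtains positive reward at cost at most $N^{1-\delta'}B$ on all instances with $OPT\geq1$.*

**Corollary 1.1.** *For every sufficiently large fixed $t$, $\mathrm{MMSA}_t$ has a polynomial-time approximation with ratio $N^{1-2^{-O(\sqrt t\log t)}}$. Under Hypothesis 5.1 it has none with ratio $N^{1-2^{-c\sqrt t}}$, where $c>0$ is an absolute constant.*

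Both bounds come from the same two-speed behavior. The exponent describing how many pieces of the optimum an algorithm must track can grow by a constant factor at each stage. The exponent describing the cost of one piece can be kept nearly fixed for about $\sqrt d$ stages. Our algorithm lets the number of pieces grow for that long and then resets it. Our hard instances spend that long on each of $\sqrt d$ scales. The improvement over [6] is asymptotic in the depth; for small depths their algorithm is better.

We also treat the questions of [7] directly. With the exact budget, a short reduction from a theorem of Manurangsi [11] gives conditional $n^{1-\varepsilon}$-hardness (Proposition 3.1). With budget $\tilde O(n^b)B$, we obtain a reward ratio of $\tilde O(n^{1-2\sqrt b+2b})$ (Theorem 3.2). Greedily choosing $n^b$ affordable users would guarantee only $O(n^{1-b})$.

Several ingredients are borrowed. Buying popular elements and then guessing an unpopular element of the optimum is the approach of [2, 5, 6]. Amplifying a gap by substituting monotone formulas into one another appears in [1]. Our hardness proof also uses the hybrid argument from cryptography. The new ingredients are the reset operation of Section 4.2 and the multi-scale construction of Section 5.

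## 2 The Reward-Cost Model with Stages

An instance of $d$-BMOC has disjoint sets of *threads* $T_0,\dots,T_d$, disjoint sets of *users* $U_1,\dots,U_d$, and an integer budget $B\ge1$. Each $u\in U_i$ *needs* a set $\mathrm{need}(u)\subseteq T_{i-1}$ and *delivers* a subset of $T_i$. Only threads in $T_0$ can be bought.

For $P\subseteq T_0$, put $D_0(P)=P$. A user $u\in U_i$ is *trackable under $P$* if $\mathrm{need}(u)\subseteq D_{i-1}(P)$. The set $D_i(P)$ consists of the threads delivered by trackable users of $U_i$. The cost of $P$ is $|P|$, its reward is $r(P)=|D_d(P)|$, and

$$OPT=\max\{r(P): P\subseteq T_0,\ |P|\le B\}.$$

For $d=1$ this is BMOC, with unimportant threads $T_0$ and important threads $T_1$. Throughout, $N$ is the total number of users and threads, $L=1+\ln N$, and $\tilde O$ hides powers of $L$.

In $\mathrm{MMSA}_t$ we are given a circuit with $t$ alternating layers of AND and OR gates, whose output is an AND gate. We must satisfy it while setting as few variables as possible to true. Users are AND gates, threads of $T_0$ are variables, and the other threads are OR gates. Thus $\mathrm{MMSA}_{2d+1}$ is the problem of minimizing $|P|$ subject to $D_d(P)=T_d$.

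Gates with a single input take care of even depths and of wires that skip layers, increasing $N$ by a factor $O(t)$. Corollary 1.1 therefore follows from the Main Theorem. For the algorithm we try every $B$, and our hard instances have $|T_d|=1$.

## 3 An Algorithm for BMOC

In this section $d=1$ and $n=|U_1|$. Since the reward is a coverage function of the tracked users, we also speak of the reward and cost of a set of users.

### 3.1 Meeting the Budget Exactly is Difficult

Maximum Balanced Biclique asks for the largest $K_{k,k}$ in a bipartite graph with $n$ vertices on each side. Assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it has no polynomial-time $n^{1-\varepsilon}$-approximation for any $\varepsilon>0$ [11].

**Proposition 3.1.** *Under the same assumptions, BMOC has no polynomial-time $n^{1-\varepsilon}$-approximation that meets the budget.*

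*Proof.* Make the left vertices users and the right vertices unimportant threads. Each user needs its non-neighbors and delivers a private important thread. With $B=n-k$, a set of users is feasible exactly when it has at least $k$ common neighbors.

If the graph contains $K_{k,k}$, a $\rho$-approximation returns at least $k/\rho$ users with $k$ common neighbors. Trying every $k$ gives a $\rho$-approximation for the biclique problem. (The case $k=n$ is trivial.) ∎

### 3.2 Trading Budget for Reward

**Theorem 3.2.** *Fix $0<b\le1/3$ and let $a=(\sqrt{1+b}-\sqrt b)^2\le1-2\sqrt b+2b$. In polynomial time one can find a set of users with cost $O(n^bL)B$ and reward at least $OPT/\tilde O(n^a)$.*

*Proof.* Put $\sigma=n^b$, and note that $(1-a)^2=4ab$. Discard users who need more than $B$ threads.

We build a search tree of depth $\lceil1/b\rceil$, with the root at depth 1. A node holds a nonempty set $W$ of users and a set $Q$ of bought threads. The root holds all users and $Q=\emptyset$. Write $c_Q(u)=|\mathrm{need}(u)\setminus Q|$.

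At a node, repeatedly add to $Q$ any thread $t\notin Q$ with

$$\sum_{u\in W:\ t\in\mathrm{need}(u)}\frac1{c_Q(u)}\ \ge\ \frac{|W|}{\sigma B}.$$

The potential $\sum_{u\in W}\sum_{j=1}^{c_Q(u)}1/j$ is at most $|W|L$, and each addition lowers it by the left side. So at most $\sigma BL$ threads are added.

Next, for each power of two $s\le B$, put $z=B/s$ and $W^s=\{u\in W: s\le c_Q(u)<2s\}$. For each $t\notin Q$, the users of $W^s$ who need $t$ form a child, if there are any. The child inherits $Q$. By the stopping condition, it has at most $2|W|/(\sigma z)$ users.

The node offers several candidate solutions. One is $\{u\in W:c_Q(u)=0\}$. For each $s$, another consists of at most $\lceil\sigma z\rceil$ users chosen greedily from $W^s$. Its reward is within a factor $1-1/e$ of the best such choice [12]. Every candidate costs at most $|Q|+4\sigma B=O(\sigma BL)$. We return the best candidate in the tree.

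Let $S^*$ be an optimal set of users. We cover it by *bundles*, visiting nodes from the root down. At a visited node of depth $i$, the users with $c_Q(u)=0$ form one bundle. For each $s$ there are two cases.

- If $\sigma^iz\ge n^{1-a}$, we split $W^s$ into at most $1+|W|/(\sigma z)$ bundles of size at most $\lceil\sigma z\rceil$. This case always applies at depth $\lceil1/b\rceil$.
- Otherwise, observe that each user of $S^*\cap W^s$ needs at least $s$ unbought threads, and together these users need at most $B$ threads. By greedy selection, some $zL$ or fewer unbought threads meet the needs of all of them. We visit the corresponding children.

To count bundles, fix the values $z_1,\dots,z_j$ used on the way to a visited node of depth $j+1$, and let $Z=z_1\cdots z_j$. At most $L^jZ$ visited nodes have this history, and each has at most $2^jn/(\sigma^jZ)$ users. For each $s$ in the first case, these nodes produce at most

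$$L^jZ\Big(1+\frac{2^jn}{\sigma^{j+1}zZ}\Big)\le(2L)^j(Z+n^a)$$

bundles. They also produce at most $L^jZ$ bundles with $c_Q(u)=0$.

Residual costs only fall along a path, so $z_1\le\dots\le z_j$. For $j\geq1$ we also have $\sigma^jz_j<n^{1-a}$. Hence

$$Z\le n^{j(1-a-jb)}\le n^{(1-a)^2/(4b)}=n^a .$$

There are $L^{O(1/b)}$ histories, so $\tilde O(n^a)$ bundles cover $S^*$. By subadditivity, one of them has reward at least $OPT/\tilde O(n^a)$. The matching candidate has at least a $1-1/e$ fraction of that reward. ∎

## 4 An Algorithm for d-BMOC

Fix an optimal solution $P^*$, and call a user *optimal* if it is trackable under $P^*$. The algorithm maintains a growing set $P\subseteq T_0$ of bought threads. A user is *open* if it is not trackable under the current $P$. It is convenient to put $U_0=T_0$, where the user $t\in U_0$ delivers the thread $t$ and is trackable under any set containing $t$.

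A *package* is a subset of $T_0$. A *$(k,w)$-cover of stage $i$* is an explicit list $\mathcal C$ of packages, each of size at most $w$, with the following property:

> There is a sublist $\mathcal C^*$ of at most $k$ packages such that every open optimal user of $U_i$ is trackable under $P\cup X$ for some $X\in\mathcal C^*$.

Here $k,w\geq1$ are real numbers. The algorithm knows $\mathcal C$, $k$ and $w$, but it does not know $\mathcal C^*$. A cover remains a cover when $P$ grows. The singletons form a $(B,1)$-cover of stage 0.

We also fix a parameter $E>1$, which will be a small power of $N$. Each purchase in Sections 4.1 and 4.2 adds at most $LN/E$ threads to $P$.

### 4.1 Advancing a Cover

The basic step either makes an optimal user trackable or places it in a short list indexed by a package of $\mathcal C^*$.

**Lemma 4.1 (Refine).** *Let $\mathcal C$ be a $(k,w)$-cover of stage $i$. Let $Q\supseteq P$, let $W\subseteq U_{i+1}$ be nonempty, and let $\Lambda>0$. In time polynomial in $N$ and $|\mathcal C|$, we can find $Q'\supseteq Q$ and sets $W_X\subseteq W$ for $X\in\mathcal C$ such that:*

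1. *$|Q'\setminus Q|\le\Lambda kwL$;*
2. *$|W_X|<|W|/\Lambda$ for every $X\in\mathcal C$;*
3. *every optimal user in $W$ is trackable under $Q'$ or lies in $W_X$ for some $X\in\mathcal C^*$.*

*Proof.* Start with $Q'=Q$, and let $M(u)=\mathrm{need}(u)\setminus D_i(Q')$ be the set of threads that $u$ still lacks. Say that $X$ *helps* $u$ if $M(u)\ne\emptyset$ and $D_i(Q'\cup X)$ contains at least $|M(u)|/k$ threads of $M(u)$.

While some package helps at least $|W|/\Lambda$ users of $W$, add it to $Q'$. At the end, let $W_X$ be the set of users of $W$ that $X$ helps. This gives (2).

When an added package helps $u$, it multiplies $|M(u)|$ by at most $1-1/k$. This can happen at most $1+k\ln N\le kL$ times for each $u$. So at most $\Lambda kL$ packages are added, which gives (1).

For (3), let $u\in W$ be optimal with $M(u)\ne\emptyset$ at the end. Each $t\in M(u)$ is delivered by an optimal user $u'\in U_i$. Since $t\notin D_i(Q')$ and $Q'\supseteq P$, the user $u'$ is open. Hence $t\in D_i(Q'\cup X)$ for some $X\in\mathcal C^*$. As $|\mathcal C^*|\le k$, some package of $\mathcal C^*$ helps $u$. ∎

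Repeating this step $h$ times raises $k$ to the power $h$. In return, the packages grow only a little when $k$ and $E$ are small compared with $w$.

**Lemma 4.2 (Advance).** *Let $\mathcal C$ be a $(k,w)$-cover of stage $i$, let $h\ge1$ be an integer, and put $F=kwE$. After adding at most $LN/E$ threads to $P$, we have:*

1. *at most $kF$ open optimal users in $U_{i+1}$;*
2. *a $(k^h,\ hLkwF^{1/h})$-cover of stage $i+1$ with $|\mathcal C|^h$ packages.*

*The running time is polynomial in $N$ and $|\mathcal C|^h$.*

*Proof.* Apply Lemma 4.1 with $Q=P$, $W=U_{i+1}$ and $\Lambda=N/F$, and replace $P$ by $Q'$. This adds at most $LN/E$ threads. Every $W_X$ has fewer than $F$ users, and the sets $W_X$ with $X\in\mathcal C^*$ contain all open optimal users of $U_{i+1}$. This proves (1).

The remaining applications leave $P$ unchanged. Put $Q_\emptyset=P$. For $j=1,\dots,h$ and each sequence $\tau\in\mathcal C^j$, let $\tau'$ be $\tau$ without its last entry. Apply Lemma 4.1 to $Q_{\tau'}$ and $W_\tau$ with $\Lambda=F^{1/h}$. Call the results $Q_\tau$ and $W_{\tau X}$, for $X\in\mathcal C$. If $W_\tau$ is empty, put $Q_\tau=Q_{\tau'}$ and $W_{\tau X}=\emptyset$ instead.

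A set indexed by a sequence of length $h+1$ has size less than $F/\Lambda^h=1$, so it is empty. Applying property (3) repeatedly shows that every open optimal user is trackable under $Q_\tau$ for some $\tau\in(\mathcal C^*)^h$.

The packages $Q_\tau\setminus P$ with $\tau\in\mathcal C^h$ therefore form a cover, with a sublist of size at most $k^h$. By property (1), each has size at most $hF^{1/h}kwL$. ∎

Immediately after advancing to a stage, we *record* a package $X_u$ for each user $u$ of that stage for which this is possible. It is any package of the new cover such that $u$ is trackable under $P\cup X_u$. Every open optimal user receives one. At stage 0 we record $X_t=\{t\}$.

Let $y_i$ be a known upper bound on both the number of open optimal users in $U_i$ and the size of the packages recorded for $U_i$.

### 4.2 Resetting a Cover

Advancing alone would take $k$ to $B^{h^d}$. To bring it back down, we keep a sparse graph that traces every open optimal user to a thread of $P^*$.

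The procedure Link$(i)$ builds one layer of this graph. The recorded packages $X_u$, listed by user $u\in U_i$, form a $(y_i,y_i)$-cover of stage $i$. Its sublist is indexed by the open optimal users. Apply Lemma 4.1 to this cover with

$$Q=P,\qquad W=U_{i+1},\qquad \Lambda=N/(y_i^2E).$$

Replace $P$ by $Q'$, and draw a *link* from $u$ to every user in $W_{X_u}$. This buys at most $LN/E$ threads. Each user of $U_i$ gets fewer than $y_i^2E$ outgoing links.

**Lemma 4.3 (Reset).** *Suppose that Link$(0),\dots,$ Link$(i-1)$ have been run in this order, and that packages have been recorded for $U_i$. Then, without buying anything, we can compute in polynomial time a*

$$\Big(B,\ \ y_i\prod_{j<i}(y_j^2E)\Big)\text{-cover}$$

*of stage $i$ with at most $N$ packages.*

*Proof.* For $t\in T_0$, let $Y_t$ be the union of the recorded packages of the users in $U_i$ that are reachable from $t$ along links. The bounds on the numbers of outgoing links give the stated bound on $|Y_t|$.

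Consider an optimal user of $U_{j+1}$ that is open after Link$(j)$. By Lemma 4.1(3), it receives a link from an optimal user of $U_j$ that was open when Link$(j)$ began. If $j\geq1$, that user was also open after Link$(j-1)$, because $P$ only grows.

By induction, every open optimal $u\in U_i$ is reachable from an optimal user of $U_0$, that is, from some $t\in P^*$. Then $X_u\subseteq Y_t$. So the list $(Y_t)_{t\in T_0}$ is a cover, with sublist $(Y_t)_{t\in P^*}$. ∎

### 4.3 The Approximation Guarantee

We reset after every $h$ stages. Set

$$h=\max\{2,\lceil\sqrt d\,\rceil\},\qquad \lambda_p=3h^h(40h)^p,\qquad E=N^{1/\lambda_h}.$$

**Algorithm 1** Algorithm for $d$-BMOC

```
if B > E then return T_0
P ← ∅;  C ← all singletons of T_0;  record packages for U_0
for i = 0, ..., d−1 do
    Link(i)
    C ← Advance(C);  record packages for U_{i+1}
    if h divides i+1 and i+1 < d then C ← Reset(i+1)
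end for
let (k, w) be the parameters of C
repeat ⌊kL⌋ times
    add to P a package X ∈ C that maximizes r(P ∪ X)
return P
```

**Theorem 4.4.** *Let $\delta=1/(2\lambda_h)=\frac16(40h^2)^{-h}$. For fixed $d$, a set $P$ with $r(P)\ge OPT$ and $|P|\le N^{1-\delta}B$ can be found deterministically in time $N^{O(h^h)}$.*

*Proof.* Instances below a size depending only on $d$ can be solved exhaustively. So we may assume that $hL\le E$ and $(2d+1)L\le\sqrt E$. If $B>E$, then $|T_0|\le (N/E)B$ and we are done. Assume $B\le E$.

*Phase $p$* consists of the iterations with $ph\le i<(p+1)h$. Since $h^2\ge d$, we have $0\le p\le h-1$. We show by induction that phase $p$ starts with an $(E,E^{\lambda_p})$-cover. We also show that $y_i=E^{8\lambda_p}$ is a valid bound for each stage reached during phase $p$. The initial cover qualifies, and we take $y_0=E^{8\lambda_0}$.

**Within a phase.** We claim that after $j\leq h$ advances in phase $p$ we have an $(E^\kappa,E^\omega)$-cover, where

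$$\kappa=h^j,\qquad \omega=(1+2/h)^j\lambda_p\le8\lambda_p .$$

Suppose this holds for some $j<h$. Then $3\kappa\le3h^{h-1}\le\omega/h$. By Lemma 4.2, the next advance multiplies $\kappa$ by $h$. It gives packages whose size has base-$E$ logarithm at most

$$1+\kappa+\omega+\frac{\kappa+\omega+1}{h}\ \le\ \Big(1+\frac1h\Big)\omega+3\kappa\ \le\ \Big(1+\frac2h\Big)\omega .$$

This proves the claim. The number of open optimal users in the new stage is at most $E^{2\kappa+\omega+1}\le E^{(1+2/h)\omega}$. So $E^{8\lambda_p}$ bounds both this number and the size of the recorded packages.

**Between phases.** Let $i=(p+1)h$. A stage $j$ reached in phase $q$ has $y_j^2E\le E^{17\lambda_q}$, and the sequence $y_j$ is nondecreasing. The base-$E$ logarithm of the package size in Lemma 4.3 is therefore at most

$$8\lambda_p+17h\sum_{q\le p}\lambda_q\ \le\ 8\lambda_p+34h\lambda_p\ \le\ \lambda_{p+1}.$$

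As $B\le E$, this completes the induction.

**Reward.** Consider a round of the final loop with $\Delta=OPT-r(P)>0$. At least $\Delta$ threads lie in $D_d(P^*)\setminus D_d(P)$, and each is delivered by an open optimal user. Some package of $\mathcal C^*$ thus raises the reward by at least $\Delta/k$. After $\lfloor kL\rfloor>k\ln N$ rounds we have $OPT-r(P)<1$, so $r(P)\ge OPT$.

**Cost.** Each call to Link or Advance buys at most $LN/E$ threads. The final cover satisfies

$$kwE\le E^{h^h+8\lambda_{h-1}+1}\le E^{\lambda_h}=N,$$

so the final loop also buys at most $LN/E$ threads. In total,

$$|P|\le(2d+1)LN/E\le N/\sqrt E=N^{1-\delta}.$$

**Time.** Each phase starts with at most $N$ packages, so no cover has more than $N^{h^h}$. ∎

This is part 1 of the Main Theorem.

## 5 d-BMOC is Difficult to Approximate

Let $\mathcal G(V,p,\ell)$ be the random $\ell$-uniform hypergraph on $V$ vertices in which each edge appears independently with probability $p$. Call an $\ell$-uniform hypergraph *$k$-dense* if some $k$ vertices span at least $k^3/\ell$ edges.

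**Hypothesis 5.1 (Dense versus Random, non-uniform form).** *Fix $\ell\ge6$ and $0<\gamma\le1/2$. There is no family of polynomial-size circuits, defined for infinitely many $V$, that accepts every $\lfloor V^\gamma\rfloor$-dense $\ell$-uniform hypergraph on $V$ vertices and accepts $\mathcal G(V,V^{5-\ell},\ell)$ with probability $o(1)$.*

This is the conjecture of Chlamtáč, Dinitz and Makarychev [5, Conjecture 1.5] with ambient log-density 4 and planted log-density 2. Their side condition reads $k^3\le V^{5/2}$ and is satisfied. They state the conjecture for polynomial-time algorithms. We assume it for circuits and at all large input sizes, which is stronger.

### 5.1 A Stage that Squares the Solution

Fix $\ell$ and $\gamma$. Suppose $k=V^\gamma$ is an integer, and put

$$s=k^2,\qquad p=V^{5-\ell},\qquad q=1-(1-p)^{1/s}\le p .$$

The stages considered here have $V$ input threads and $V$ output threads. A user is a pair $(e,t)$ that needs an $\ell$-set $e$ of inputs and delivers the single output $t$. In the *random stage with parameter $s$*, each pair is present independently with probability $q$.

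The next lemma replaces a random stage by one in which $k$ inputs deliver $k^2$ prescribed outputs, without a given test noticing.

**Lemma 5.2.** *Assume Hypothesis 5.1, and let $V$ tend to infinity through values with $V^\gamma$ an integer. Let $S$ be a set of $s$ outputs and $\mathcal T$ a polynomial-size circuit. Let $\Sigma$ be the random stage with parameter $s$, and let $\xi$ be an independent random string with any distribution. Suppose that*

$$\Pr[\mathcal T(\Sigma,\xi)=1]=o(1).$$

*Then for all large $V$ there are a fixed stage $\Sigma'$ and a set $S'$ of $k$ inputs such that $S'$ delivers all of $S$ in $\Sigma'$, and $\Pr_\xi[\mathcal T(\Sigma',\xi)=1]=o(1)$.*

*Proof.* Let $\varepsilon=o(1)$ be the larger of $1/V$ and the given acceptance probability.

Define a random object $\zeta$ with two parts. First, independently for each $\ell$-set $e$, choose $A_e\subseteq S$ by including each element with probability $q$, conditioned on $A_e\neq\emptyset$. Second, choose the users $(e,t)$ with $t\notin S$ as in the random stage.

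For a hypergraph $G$ on the inputs, let $\Sigma(G,\zeta)$ consist of the latter users together with all $(e,t)$ such that $e\in G$ and $t\in A_e$. Since $1-(1-q)^s=p$, drawing $G$ from $\mathcal G(V,p,\ell)$ gives exactly the random stage. Thus

$$g(G)=\Pr_{\zeta,\xi}[\mathcal T(\Sigma(G,\zeta),\xi)=1]$$

has expectation at most $\varepsilon$.

There are at most $2^{V^\ell}$ hypergraphs. By Hoeffding's inequality and a union bound, some fixed list of $V^{\ell+2}$ samples $(\zeta,\xi)$ estimates $g(G)$ within $\sqrt\varepsilon$ for every $G$. Build this list into a circuit that accepts $G$ when the estimate exceeds $2\sqrt\varepsilon$.

This circuit has polynomial size and accepts only if $g(G)>\sqrt\varepsilon$. By Markov's inequality, it accepts a random hypergraph with probability at most $\sqrt\varepsilon$. By the hypothesis, for all large $V$ it must reject some $k$-dense $G$. For this $G$ we have $g(G)\le3\sqrt\varepsilon$.

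Let $S'$ be a set of $k$ vertices spanning at least $k^3/\ell$ edges of $G$. A given $t\in S$ belongs to each $A_e$ independently with probability at least $1/s$. So $S'$ fails to deliver all of $S$ with probability at most $k^2\exp(-k/\ell)=o(1)$ over $\zeta$.

By Markov's inequality again, with probability at least $1/2$ over $\zeta$ we have $\Pr_\xi[\mathcal T(\Sigma(G,\zeta),\xi)=1]\le6\sqrt\varepsilon$. Choose $\zeta$ with both properties, and put $\Sigma'=\Sigma(G,\zeta)$. ∎

### 5.2 A Gadget of Fixed Polynomial Size

Fix $m\geq1$, and put $\eta=2^{-m}$ and $\ell=8/\eta$. Let $V^\eta$ be an integer, and define $s_i=V^{2^{i-m}}$ for $0\le i\le m$. Thus $s_0=V^\eta$, $s_i=s_{i-1}^2$ and $s_m=V$.

A *gadget on $V$ inputs* consists of $m$ stages of the above form, followed by a final stage. The final stage has one user, who needs all $V$ outputs of stage $m$ and delivers one thread. The *price* of the gadget is the least number of inputs that delivers this thread.

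In the *random gadget*, the first $m$ stages are independent, and stage $i$ is random with parameter $s_i$. A gadget is *oversize* if it has more than $V^7$ users and threads.

**Lemma 5.3.** *With probability $1-o(1)$, the random gadget is not oversize and has price greater than $V^{1-\eta}$.*

*Proof.* Each random stage has at most $V\cdot V^\ell p=V^6$ users in expectation. The size bound follows from Markov's inequality.

Fix a stage and a set of $x$ inputs, where $1\le x\le V^{1-\eta}$. At most $Vx^\ell$ possible users have their needs inside this set. The probability that at least $x$ of them are present is at most

$$(Vx^\ell p)^x\le\big(V^{6-\eta\ell}\big)^x=V^{-2x}.$$

There are at most $V^x$ such sets. Take a union bound over sets, values of $x$, and stages. With probability $1-O(m/V)$, in every random stage any $x\le V^{1-\eta}$ inputs deliver at most $x$ outputs. In that case, $V^{1-\eta}$ inputs to the gadget cannot deliver all $V$ outputs of stage $m$. ∎

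The exponent 7 does not depend on $\eta$. This is what allows the scales in the next construction to grow geometrically at a fixed rate.

### 5.3 Combining the Scales

**Theorem 5.4.** *Assume Hypothesis 5.1. Fix $d\ge144$ and let $\theta=(6/7)^{\lfloor\sqrt d\rfloor}$. No polynomial-time algorithm finds, on every $d$-BMOC instance with $|T_d|=OPT=1$, a set $P$ with $r(P)=1$ and $|P|\le N^{1-6\theta}B$. This includes randomized algorithms that succeed with probability $2/3$.*

*Proof.* Put $J=\lfloor\sqrt d\rfloor\ge12$, $m=J-1$ and $\eta=2^{-m}$. Note that $6\theta<1$. For an integer $\nu\to\infty$, define

$$V_j=\nu^{\,2^m7^{j-1}6^{J-j}}\qquad(1\le j\le J).$$

Each $V_j^\eta$ is an integer, and $V_{j+1}^6=V_j^7$. Put $\Pi=V_1\cdots V_J$ and $M=V_1^6\,\Pi$. By induction $V_j^6=V_1^6\prod_{i<j}V_i$. It follows that $M=V_J^7$, $V_1^6=M^\theta$ and $\Pi=M^{1-\theta}$.

**The instance.** Let $\Gamma_j$ be a gadget on $V_j$ inputs. Put $I_1=\Gamma_1$. Form $I_{j+1}$ from $V_{j+1}$ disjoint copies of $I_j$ by using their final threads as the inputs of $\Gamma_{j+1}$. Because the copies are disjoint, the price of $I_J$ is the product of the prices of the gadgets.

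The instance $I_J$ has $J(m+1)=J^2$ stages. Pad it to $d$ stages with stages consisting of one user and one thread, and set $B=\Pi^\eta$. If no gadget is oversize, then

$$N\le2d+\sum_{j=1}^JV_j^7\prod_{i>j}V_i=2d+JM .$$

Since $2\eta=4\cdot2^{-J}\le4\theta$, we then have, for large $\nu$,

$$N^{1-6\theta}B\ \le\ M^{1-5\theta}\,\Pi^\eta\ \le\ \Pi^{1-2\eta}\,\Pi^\eta=\Pi^{1-\eta}. \tag{5.1}$$

**The test.** Suppose that an algorithm $\mathcal A$ as in the theorem exists. Define a circuit $\mathcal T$ whose inputs are $\Gamma_1,\dots,\Gamma_J$ and the random bits of $\mathcal A$. It accepts if either of the following holds:

- some gadget is oversize;
- on the instance above, $\mathcal A$ returns a set $P$ with $r(P)=1$ and $|P|\le\Pi^{1-\eta}$.

The $V_j$ are polynomially related, so $\mathcal T$ has size polynomial in each of them. By Lemma 5.3, it accepts independent random gadgets with probability $o(1)$.

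**Replacing the stages.** We fix the $Jm$ random stages one at a time using Lemma 5.2. In each application, the stages already fixed are built into the circuit. The string $\xi$ consists of the other random stages and the random bits of $\mathcal A$.

Within $\Gamma_j$ we begin with stage $m$, taking $S$ to be all its $s_m=V_j$ outputs. The lemma supplies $s_{m-1}$ inputs that deliver them. These inputs are outputs of stage $m-1$, and we take them as the set $S$ for that stage. Continuing down to stage 1, we obtain $s_0=V_j^\eta$ inputs that deliver the final thread of $\Gamma_j$.

The number of applications is constant. At the end all gadgets are fixed, and $\mathcal T$ still accepts with probability $o(1)$. In particular, no gadget is oversize. The price of the instance is at most $\prod_jV_j^\eta=B$, so $OPT=1$. By (5.1) and the guarantee of $\mathcal A$, the test accepts with probability at least $2/3$. This is a contradiction. ∎

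This is part 2 of the Main Theorem.

## 6 Open Problems and Further Analysis

Our bounds on $\log(1/\delta)$ differ by a factor of $\log d$. The algorithm loses this factor in two places: an advance multiplies the exponent of $k$ by $h$, and a reset multiplies the exponent of $w$ by $O(h)$. We expect the correct order to be $\sqrt d$.

The lower bound uses an average-case hypothesis, and it would be good to obtain it from $\mathrm P\ne\mathrm{NP}$. For a single stage, we do not know whether the term $2\sqrt b$ in Theorem 3.2 is best possible as $b\to0$. Finally, the exponent in the running time of Algorithm 1 grows quickly with $d$. It is open whether its guarantee can be achieved in time $f(d)N^{O(1)}$.
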